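# The Price of Complementarity in Optimizing the Ratio of Functions of k Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone $k$-submodular function has diminishing returns both within and across its $k$ arguments. We ask how well the ratio of two monotone functions can be minimized when diminishing returns hold only within each argument, so that different types of elements may complement each other. We call such functions *separately submodular*, and we work in the value oracle model with $n$ elements and fixed $k\ge2$. For a separately submodular denominator, we determine up to logarithmic factors the best approximation ratio achievable with polynomially many queries. It is $n^{(k-1)/(k+1)}$ for $k$-modular numerators and $n^{k/(k+1)}$ for $k$-submodular numerators, and we give the whole trade-off between the two in terms of curvature. The upper bounds are attained by a randomized polynomial-time greedy algorithm that evaluates its moves against a random sample. When the numerator is also only separately submodular, the best ratio is $n^{k-1}$, up to logarithmic factors, if the denominator is a product of $k$ monotone submodular functions. For general separately submodular denominators, we place its exponent between $k-1$ and $k-\frac12$.

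**Keywords:** $k$-submodular function · complementarity · greedy algorithm · approximation · query complexity

## 1 Introduction

Chan, Loukides, and Su [2] introduced RS-$k$ minimization, which asks for $k$ disjoint sets minimizing the ratio $f/g$ of two monotone $k$-submodular functions. Typically $f$ is a cost, $g$ is a benefit, and the sets correspond to $k$ types of sensors or products. Under $k$-submodularity, an element of one type can never become more useful because elements of another type were selected.

Their analysis suggests that this assumption can be weakened. It first compares the optimum with the best solution having at most one element per type, and loses a product of $k$ factors, which is at most $n^k$ [2, Theorem 1]. This step uses diminishing returns only in one set at a time. Full $k$-submodularity enters in the second step, which passes to a single element. In this work, we ask what can be achieved under the weaker property, and how much of the product is necessary.

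Let $V$ be a set of $n$ elements, let $[k]=\{1,\dots,k\}$, and let $(k+1)^V$ be the set of vectors $\mathbf x=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $V$. We write $\mathbf x\preceq\mathbf y$ if $X_i\subseteq Y_i$ for all $i$, and $\mathbf x=(X_i,\mathbf x_{-i})$ to single out dimension $i$. A function $g$ is *monotone* if $\mathbf x\preceq \mathbf y$ implies $g(\mathbf x)\le g(\mathbf y)$. It is *separately submodular* if, for every $i$ and $\mathbf x_{-i}$, the set function $Y\mapsto g(Y,\mathbf x_{-i})$ is submodular on the subsets of $V\setminus\bigcup_{j\ne i}X_j$. Every $k$-submodular function has this property. So does $|X_1|\cdot|X_2|$, which is not $k$-submodular.

The *SRS-$k$ minimization* problem is to minimize $f(\mathbf x)/g(\mathbf x)$ over the vectors with $g(\mathbf x)>0$, where $f$ and $g$ are non-negative, monotone, and separately submodular.

**Applications.** The weaker property arises in the following settings.

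1. *Sensor placement.* Suppose an event is confirmed only when sensors of all $k$ types detect it. With independent detections, the expected number of confirmed events is $\sum_t\prod_i P_{t,i}(X_i)$, where $P_{t,i}(X_i)$ is the probability that some sensor in $X_i$ detects event $t$. This benefit is separately submodular.
2. *Influence maximization.* In the amphibious model of [3], an advertiser seeds both content providers and consumers, and needs both to start a cascade. The spread is monotone and submodular in each seed set.
3. *Integration costs.* If every deployed sensor model needs an interface to every deployed gateway model, the number of interfaces is a product of two coverage functions. Here the cost is separately submodular.

**Contributions.** Throughout, $k\ge2$ is fixed and asymptotic notation hides factors depending only on $k$. Define
$$\alpha_\kappa(t)=\frac{t^k}{1+(t-1)(1-\kappa)}.$$

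1. We give $k$-ProbeRatio, a randomized polynomial-time algorithm. If $g$ is separately submodular and $f$ is $k$-submodular with curvature at most $\kappa$, its approximation ratio is $O(\alpha_\kappa(n^{1/(k+1)}))$ (Theorem 2). It also handles the two concave cost functions used in the experiments of [2] (Corollary 1).
2. We prove that these guarantees are optimal up to a factor $O((\log n)^{k/(k+1)})$, for every $\kappa$, among randomized algorithms making polynomially many queries (Theorem 4).
3. For separately submodular $f$, we give the deterministic algorithm $k$-LineRatio (Theorem 3) and a lower bound of $\Omega((n/\log^2n)^{k-1})$ (Theorem 5). Thus, up to logarithmic factors, at most one of the $k$ factors of $n$ in the product bound can be removed. For product denominators we remove exactly one. For general denominators, a gap of about $\sqrt n$ remains.

The table lists the bounds. The denominator is an arbitrary monotone separately submodular function unless stated otherwise.

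| Numerator | Algorithm | Lower bound |
|---|---|---|
| $k$-modular | $O(n^{\frac{k-1}{k+1}})$ | $\Omega((n/\log n)^{\frac{k-1}{k+1}})$ |
| concave cost with exponent $\beta$ (Section 5.2) | $O(n^{\beta\frac{k-1}{k+1}})$ | $\Omega((n/\log n)^{\beta\frac{k-1}{k+1}})$ |
| $k$-submodular | $O(n^{\frac{k}{k+1}})$ | $\Omega((n/\log n)^{\frac{k}{k+1}})$ |
| separately submodular, with $g=\prod_i g_i(X_i)$ | $10\,n^{k-1}$ | $\Omega((n/\log^2 n)^{k-1})$ |
| separately submodular | $4\,n^{k-1/2}$ | $\Omega((n/\log^2 n)^{k-1})$ |

For comparison, a single element is optimal when $f$ is $k$-modular and $g$ is $k$-submodular. Complementarity between just two types raises this ratio from $1$ to about $n^{1/3}$.

## 2 Related Work

For $k=1$, Bai et al. [1] obtained an $O(\sqrt n\log n)$-approximation, tight up to logarithmic factors, using the surrogate functions of [7]. Curvature-dependent guarantees appear in [1, 12]. The work of [2] extended the greedy analysis to $k$-submodular functions. Its guarantee rests on the first selected element, so it gives no bound for $g=|X_1|\cdot|X_2|$, which vanishes on single elements. Apart from the product bound above, we know of no earlier guarantee for SRS-$k$ minimization.

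For $k=2$, separately submodular functions were studied under the name *disjointly submodular* in [11], for minimax problems. The work of [3] showed that maximizing the amphibious spread under two budgets is NP-hard to approximate within any constant. The multivariate functions of [13] are jointly submodular and exclude complementarity. Greedy algorithms that add batches of elements were analyzed in [4, 6], with guarantees depending on the supermodular degree or width. Both parameters are linear in $n$ already for $|X_1|\cdot|X_2|$.

We use several earlier ideas. Hiding a random cheap set behind a truncation is due to [7, 15], and [15] combines sampling with submodular minimization in its algorithms. Controlling curvature by mixing with a modular function is due to [9], where the expression $\alpha_\kappa(\sqrt n)$ for $k=1$ appears. Smoothing a function near its symmetric points is in the spirit of [16]. The new ingredients are the potential function of Section 4 and the two separately submodular constructions of Section 7.

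## 3 Preliminaries

We assume that $n\ge2$, that $f$ and $g$ are given by value oracles, that $f(\mathbf 0)=g(\mathbf 0)=0$, and that $g$ is not identically zero. A ratio with denominator zero is $+\infty$. Arithmetic operations take unit time. We let $|\mathbf x|=\sum_i|X_i|$, and we write $\Delta_{u,i}f(\mathbf x)$ for the gain from adding an unused element $u$ to dimension $i$.

A monotone $f$ is $k$-submodular if and only if $\Delta_{u,i}f(\mathbf x)\ge\Delta_{u,i}f(\mathbf y)$ whenever $\mathbf x\preceq\mathbf y$ and $u$ is unused in $\mathbf y$ [17].

**Definition 1 (curvature).** *The curvature of a monotone $k$-submodular function $f$ is the least $\kappa\in[0,1]$ such that $\Delta_{u,i}f(\mathbf x)\ge(1-\kappa)\Delta_{u,i}f(\mathbf 0)$ for all $\mathbf x$, $i$, and unused $u$.*

Curvature $0$ means that $f$ is $k$-modular. With $\ell_f(\mathbf x)=\sum_i\sum_{u\in X_i}\Delta_{u,i}f(\mathbf 0)$, we have
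$$(1-\kappa)\,\ell_f\le f\le\ell_f. \tag{1}$$

A *transversal* is a vector with at most one element in each dimension. The set $\mathcal Z$ of transversals has size at most $(n+1)^k$. For a non-negative, monotone, separately submodular $h$, subadditivity in each dimension gives
$$\max_{\mathbf z\in\mathcal Z,\ \mathbf z\preceq\mathbf x}h(\mathbf z)\ \le\ h(\mathbf x)\ \le\ n^k\max_{\mathbf z\in\mathcal Z,\ \mathbf z\preceq\mathbf x}h(\mathbf z). \tag{2}$$
This has two consequences. First, if the optimal ratio is $0$, then a transversal attains it. Second, we can guess function values. Let
$$\Gamma(h)=\{2^jh(\mathbf z): \mathbf z\in\mathcal Z,\ h(\mathbf z)>0,\ j\in\mathbb Z,\ |j|\le k\lceil\log_2n\rceil+1\}.$$
This set has polynomial size. It meets $[y,2y]$ whenever $h(\mathbf x)>0$ and $h(\mathbf x)/n\le y\le2h(\mathbf x)$.

We use two deterministic polynomial-time algorithms. One minimizes a submodular set function exactly [8]. The other maximizes a normalized monotone submodular function under a knapsack constraint within a factor $1-1/e$ [14]. The next two lemmas are standard (see [5] for the first).

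**Lemma 1.** *Let $h$ be a non-negative monotone submodular function on the subsets of $R$. If a random set $Z\subseteq R$ contains each element with probability at least $\mu\in[0,1]$, then $\mathbb E\,h(Z)\ge\mu\,h(R)$.*

*Proof.* Order $R$, and let $d_u\ge0$ be the gain of $u$ with respect to its predecessors. Submodularity gives $h(Z)\ge h(\emptyset)+\sum_{u\in Z}d_u$, and $\sum_{u\in R}d_u=h(R)-h(\emptyset)$. Take expectations. □

**Lemma 2.** *Let $h$ be a non-negative monotone submodular function on at most $n$ elements, let $\lambda>0$, and let $U$ minimize $h(U)-\lambda|U|$. Then $h(U)\le h(\emptyset)+\lambda n$, and $|R\setminus U|\le h(R)/\lambda$ for every set $R$.*

*Proof.* Comparing $U$ with $\emptyset$ gives the first claim. Comparing it with $U\cup R$ gives $\lambda|R\setminus U|\le h(U\cup R)-h(U)\le h(R)$. □

## 4 The k-ProbeGreedy Algorithm

We first give a bicriteria algorithm for modular weights. In this section, a partition $V_1,\dots,V_k$ of $V$ is fixed, and a set $X\subseteq V$ stands for the vector $(X\cap V_1,\dots,X\cap V_k)$. We are given weights $w:V\to\mathbb R_{\ge0}$, a target $\gamma>0$, and a parameter $\rho\ge1$.

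The difficulty is that an element may look useless until its partners of other types are present. A set of weight at most $1$ has at most $\rho$ elements of weight at least $1/\rho$, so heavy partners can be guessed one at a time. Light partners are cheap enough to be sampled.

Let $L=\{u:w(u)<1/\rho\}$. A *probe* is a random set $T\subseteq L$ containing each element of $L$ independently with probability $1/\rho$. Let $\bar g=\min\{g,\gamma\}$, which is monotone and separately submodular, and define
$$G_0(X)=\mathbb E\,\bar g(X\cup T),\qquad G_j(X)=\mathbb E\,\bar g(X\cup(T\setminus V_j))\ \ (j\in[k]),\qquad \Phi=\sum_{j=0}^kG_j .$$
The terms $G_1,\dots,G_k$ will ensure that the solution does not rely on the optimal elements that the probe happens to contain.

A *move* is a set $S$ with $w(S)\le1$ such that $|S\cap V_i|\le1$ for all but at most one $i$.

> **Algorithm:** $k$-ProbeGreedy
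> **Input:** $V_1,\dots,V_k$, $g$, $w$, $\rho$, $\gamma$
> **Output:** A set $Y\subseteq V$
>
> 1. $\lambda\leftarrow\gamma/(4\rho^{k-1})$; $X\leftarrow\emptyset$
> 2. Draw $N=\lceil128(k+1)^2\rho^{2k-2}(n+5)\rceil$ independent probes. Let $\hat\Phi$ be $\Phi$ with expectations replaced by averages over them.
> 3. Find a move $S$ whose gain $\hat\Phi(X\cup S)-\hat\Phi(X)$ is at least half the largest gain of a move.
> 4. If this gain is at least $\lambda/4$, set $X\leftarrow X\cup S$ and go to step 3.
> 5. Draw a new probe $T$ and **return** $Y=X\cup T$.

Step 3 takes polynomial time because $\hat\Phi$ is monotone and separately submodular. We enumerate the exceptional dimension and the at most $k-1$ elements in the other dimensions. We then run the knapsack algorithm on the additional gain in the exceptional dimension, with the remaining budget.

**Lemma 3.** *Suppose that $w(R)\le1$ and $g(R)\ge\gamma$, and that $\Phi(X\cup S)-\Phi(X)\le\lambda$ for every move $S$. Then $G_0(X)\ge\gamma-2\lambda\rho^{k-1}$.*

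*Proof.* Each $G_j$ is monotone, so no move increases any $G_j$ at $X$ by more than $\lambda$.

Let $R_j=R\cap V_j$. For $j\ge2$, let $Z_j$ consist of one uniformly random element of $R_j\setminus L$, or be empty if there is none. These choices are independent of each other and of the probe $T$. For $j\in[k]$, define
$$a_j=\mathbb E\,\bar g(X\cup T\cup R_1\cup\dots\cup R_j\cup Z_{j+1}\cup\dots\cup Z_k).$$
Then $a_k=\gamma$. The set $R_1\cup Z_2\cup\dots\cup Z_k$ is always a move, so $a_1\le G_0(X)+\lambda$.

Fix $j\ge2$. Condition on $T\setminus R_j$ and on $Z_{j+1},\dots,Z_k$, and for $Z\subseteq R_j$ let
$$h(Z)=\bar g\big(X\cup(T\setminus R_j)\cup R_1\cup\dots\cup R_{j-1}\cup Z\cup Z_{j+1}\cup\dots\cup Z_k\big).$$
This function is monotone and submodular. Since $|R_j\setminus L|\le\rho$, the set $(T\cap R_j)\cup Z_j$ contains each element of $R_j$ with conditional probability at least $1/\rho$. Apply Lemma 1 to $h-h(\emptyset)$ and remove the conditioning. With $d_j=\mathbb E\,h(\emptyset)$, we obtain
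$$a_j-d_j\le\rho\,(a_{j-1}-d_j). \tag{3}$$

Next we bound $d_j$ from below. The sets $X\cup(T\setminus V_j)\subseteq X\cup(T\setminus R_j)$ differ only in dimension $j$. Hence
$$\bar g(X\cup T)-\bar g(X\cup(T\setminus R_j))\le\bar g(X\cup(T\setminus V_j)\cup R_j)-\bar g(X\cup(T\setminus V_j)),$$
by submodularity in that dimension and monotonicity. The right side has expectation $G_j(X\cup R_j)-G_j(X)$, which is at most $\lambda$ because $R_j$ is a move. Therefore
$$d_j\ge\mathbb E\,\bar g(X\cup(T\setminus R_j))\ge d,\qquad\text{where } d=G_0(X)-\lambda .$$

Since $\rho\ge1$, inequality (3) remains true with $d$ in place of $d_j$. Iterating it gives $\gamma-d\le\rho^{k-1}(a_1-d)\le2\lambda\rho^{k-1}$, and $G_0(X)\ge d$. □

**Theorem 1.** *Let $g$ be non-negative, monotone, and separately submodular. $k$-ProbeGreedy runs in time polynomial in $n$ and $\rho$, and its output $Y$ has no element of weight greater than $1$. If some set $R$ has $w(R)\le1$ and $g(R)\ge\gamma$, then with probability at least $1/5$,*
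$$g(Y)\ge\gamma/4\qquad\text{and}\qquad w(Y)\le16(k+1)\rho^{k-1}+12\,w(L)/\rho .$$

*Proof.* The function $\hat\Phi$ takes values in $[0,(k+1)\gamma]$, and each accepted move increases it by at least $\lambda/4$. So at most $16(k+1)\rho^{k-1}$ moves are accepted, each of weight at most $1$. This bounds the running time and $w(X)$. Elements of moves and probes have weight at most $1$.

By Hoeffding's inequality, $|\hat\Phi-\Phi|>\lambda/4$ at a given set with probability at most $2e^{-(n+5)}$. By a union bound, with probability at least $0.98$ this happens at none of the $2^n$ sets. In that case, at termination every move has $\hat\Phi$-gain below $\lambda/2$, and hence $\Phi$-gain below $\lambda$. Lemma 3 gives $G_0(X)\ge\gamma/2$.

Since $\bar g\le\gamma$, the last probe then satisfies $\bar g(X\cup T)\ge\gamma/4$ with probability at least $1/3$. By Markov's inequality, $w(T)>12\,w(L)/\rho$ with probability at most $1/12$. The success probability is thus at least $0.98\,(\frac13-\frac1{12})>\frac15$. □

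## 5 k-ProbeRatio

We now reduce ratio minimization with a $k$-submodular numerator to Theorem 1. Once a partition of $V$ is fixed, such a numerator is an ordinary monotone submodular set function on $V$. The algorithm replaces it by modular weights in two ways, one suited to small curvature and one to large curvature. It does not need to know the curvature.

> **Algorithm:** $k$-ProbeRatio
> **Input:** $V$, $f$, $g$, $\delta\in(0,1)$
> **Output:** Solution $\mathbf x\in(k+1)^V$
>
> 1. $\rho\leftarrow n^{1/(k+1)}$; $\mathcal S\leftarrow\mathcal Z$
> 2. **Repeat** steps 3 and 4 a total of $\lceil10k^k\ln(1/\delta)\rceil$ times.
> 3. Put each element independently into a uniformly random one of $V_1,\dots,V_k$. For $u\in V_i$, let $c(u)=\Delta_{u,i}f(\mathbf 0)$.
> 4. **For** each $\gamma\in\Gamma(g)$ and $B\in\Gamma(f)\cup\Gamma(\ell_f)$, run $k$-ProbeGreedy with each of the following weights, and add the outputs to $\mathcal S$.
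>    - (a) $w(u)=c(u)/B$.
>    - (b) Let $U\subseteq V$ minimize $f(U)-(B/\rho)|U|$. Set $w(u)=0$ on $U$. Outside $U$, set $w(u)=1/\rho$ if $c(u)\le B$, and $w(u)=2$ otherwise.
> 5. **return** a vector in $\mathcal S$ minimizing $f/g$.

### 5.1 k-Submodular Numerators

**Lemma 4.** *Let $f$ be monotone and $k$-submodular with curvature at most $\kappa$, and let $g$ be monotone and separately submodular. Fix $\mathbf x^*$ with $f(\mathbf x^*)>0$ and $g(\mathbf x^*)>0$. With probability at least $1-\delta$, the list $\mathcal S$ contains a vector $\mathbf y$ with*
$$g(\mathbf y)\ge\frac{g(\mathbf x^*)}{16k^k}\qquad\text{and}\qquad f(\mathbf y)\le(64k+112)\,\alpha_\kappa(\rho)\,f(\mathbf x^*).$$

*Proof.* Consider one repetition, and let $R=\bigcup_i(X_i^*\cap V_i)$. The sets $X_i^*$ are disjoint, so each of their elements is kept independently with probability $1/k$. Applying Lemma 1 to one dimension at a time gives $\mathbb E\,g(R)\ge k^{-k}g(\mathbf x^*)$. Since $g(R)\le g(\mathbf x^*)$, with probability at least $1/(2k^k)$ we have $g(R)\ge g(\mathbf x^*)/(2k^k)$.

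Assume this, and take $\gamma\in[g(R)/2,g(R)]$. A successful run in Theorem 1 then has $g(Y)\ge g(\mathbf x^*)/(16k^k)$. We bound its cost for each choice of weights.

(a) Take $B\in[\ell_f(\mathbf x^*),2\ell_f(\mathbf x^*)]$. Then $w(R)\le1$ and $w(L)\le n/\rho=\rho^k$. If $\kappa<1$, Theorem 1 and (1) give
$$f(Y)\le B\,w(Y)\le(16k+28)\rho^{k-1}B\le(32k+56)\frac{\rho^{k-1}}{1-\kappa}f(\mathbf x^*).$$

(b) Take $B\in[f(\mathbf x^*),2f(\mathbf x^*)]$. By Lemma 2, $f(U)\le nB/\rho=\rho^kB$ and $|R\setminus U|\le\rho$. Every $u\in R$ has $c(u)\le B$, so $w(R)\le1$. Here $L=U$ and $w(L)=0$. Thus $Y\setminus U$ has at most $16(k+1)\rho^k$ elements, each with $c(u)\le B$. By subadditivity,
$$f(Y)\le(16k+17)\rho^kB\le(32k+34)\rho^kf(\mathbf x^*).$$

We have $1+(\rho-1)(1-\kappa)\le2\max\{1,\rho(1-\kappa)\}$. So the smaller of $\rho^k$ and $\rho^{k-1}/(1-\kappa)$ is at most $2\alpha_\kappa(\rho)$. The corresponding run succeeds in each repetition with probability at least $1/(10k^k)$, and the repetitions are independent. □

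Applying Lemma 4 to an optimal solution, and using the transversals when the optimal ratio is $0$, we obtain the following result.

**Theorem 2.** *Let $f$ be monotone and $k$-submodular with curvature at most $\kappa$, and let $g$ be monotone and separately submodular. With probability at least $1-\delta$, $k$-ProbeRatio returns an $O(\alpha_\kappa(n^{1/(k+1)}))$-approximate solution. For fixed $k$, it runs in time polynomial in $n$ and $\log(1/\delta)$.*

The ratio is $O(n^{(k-1)/(k+1)})$ when $f$ is $k$-modular, and it is always $O(n^{k/(k+1)})$.

### 5.2 Concave Costs

Given prices $c(u,i)\ge0$ and $\beta\in(0,1]$, consider the costs
$$C(\mathbf x)=\sum_{i}\Big(\sum_{u\in X_i}c(u,i)\Big)^\beta\qquad\text{and}\qquad C(\mathbf x)=\Big(\sum_i\sum_{u\in X_i}c(u,i)\Big)^\beta. \tag{4}$$
The first includes the sensor cost $\sum_ic_i|X_i|^\beta$ of [2], and the second is the seeding cost of [2].

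**Corollary 1.** *For either cost in (4) and any monotone separately submodular $g$, an $O(n^{\beta(k-1)/(k+1)})$-approximate minimizer of $C/g$ can be found with probability at least $1-\delta$, in time polynomial in $n$ and $\log(1/\delta)$.*

*Proof.* Let $\ell(\mathbf x)=\sum_i\sum_{u\in X_i}c(u,i)$, so that $\ell^\beta\le C\le k\,\ell^\beta$. Run $k$-ProbeRatio with $f=\ell$, and return the vector in $\mathcal S$ minimizing $C/g$. If the optimal ratio is positive, apply Lemma 4 with $\kappa=0$ to a minimizer $\mathbf x^*$ of $C/g$. The resulting $\mathbf y$ has $g(\mathbf y)=\Omega(g(\mathbf x^*))$ and $C(\mathbf y)=O(\rho^{\beta(k-1)})\,C(\mathbf x^*)$. □

## 6 k-LineRatio

When $f$ is only separately submodular, combining cheap sets from different dimensions can be expensive. Our last algorithm therefore uses a large set in one dimension only.

> **Algorithm:** $k$-LineRatio
> **Input:** $V$, $f$, $g$
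> **Output:** Solution $\mathbf x\in(k+1)^V$
>
> 1. $\mathcal S\leftarrow\mathcal Z$
> 2. **For** each $i\in[k]$, each $\mathbf z\in\mathcal Z$ with $Z_i=\emptyset$, and each $\lambda\in\Gamma(f)$: find a set $U$ of elements unused in $\mathbf z$ that minimizes $f(U,\mathbf z_{-i})-\lambda|U|$, and add $(U,\mathbf z_{-i})$ to $\mathcal S$.
> 3. **return** a vector in $\mathcal S$ minimizing $f/g$.

**Theorem 3.** *Let $f$ and $g$ be monotone and separately submodular, with $k\ge2$ fixed. $k$-LineRatio runs in polynomial time, and its approximation ratio is at most*

*(a) $4n^{k-1/2}$ in general, and*

*(b) $10n^{k-1}$ if $g(\mathbf x)=\prod_ig_i(X_i)$, where each $g_i$ is monotone submodular with $g_i(\emptyset)=0$.*

*Proof.* The algorithm performs polynomially many submodular minimizations. Let $\mathbf x^*$ be optimal and let $B=f(\mathbf x^*)$. We may assume $B>0$.

(a) By subadditivity in dimensions $2,\dots,k$, some transversal $\mathbf z\preceq\mathbf x^*$ with $Z_1=\emptyset$ has $g(X_1^*,\mathbf z_{-1})\ge g(\mathbf x^*)/n^{k-1}$. Take $\lambda\in[B/\sqrt n,2B/\sqrt n]$. Lemma 2 gives $f(U,\mathbf z_{-1})\le3\sqrt nB$ and $|X_1^*\setminus U|\le\sqrt n$.

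Consider $(U,\mathbf z_{-1})$ together with the transversals $(\{u\},\mathbf z_{-1})$ for $u\in X_1^*\setminus U$. Their $f$-values sum to at most $4\sqrt nB$. Their $g$-values sum to at least $g(X_1^*,\mathbf z_{-1})$, by monotonicity and subadditivity. One of them therefore has ratio at most $4n^{k-1/2}B/g(\mathbf x^*)$.

(b) Let $z_i\in X_i^*$ maximize $g_i(\{z_i\})$, and let $r_i=g_i(X_i^*)/g_i(\{z_i\})\in[1,n]$. Assume without loss of generality that $r_1$ is largest. Let $\mathbf z=(\emptyset,\{z_2\},\dots,\{z_k\})$ and take $\lambda\in[2B/r_1,4B/r_1]$. Lemma 2 gives $f(U,\mathbf z_{-1})\le5nB/r_1$ and $|X_1^*\setminus U|\le r_1/2$. Hence
$$g_1(U)\ge g_1(X_1^*)-\tfrac{r_1}{2}\,g_1(\{z_1\})=\tfrac12g_1(X_1^*),$$
and so $g(U,\mathbf z_{-1})\ge g(\mathbf x^*)/(2r_2\cdots r_k)$. The approximation ratio is at most $10n\,r_2\cdots r_k/r_1$, which is at most $10n^{k-1}$ because $r_2\le r_1$. □

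## 7 Lower Bounds

Fix a randomized algorithm that makes at most $Q$ queries, and let $b=\lceil2\log_2(10k(Q+1))\rceil$. For polynomial $Q$, we have $b=O(\log n)$.

Both constructions hide disjoint sets $R_1,\dots,R_k$. Independently, each element joins $R_i$ with probability $p$ for each $i$, and joins none of them with probability $1-kp$. For a vector $\mathbf x$, we write
$$u_i=|X_i\cap R_i|\qquad\text{and}\qquad v_i=|X_i\setminus R_i|.$$
We use the following Chernoff bounds for a binomial variable $Z$ [10, Theorems 4.4 and 4.5]:
$$\Pr[Z\ge t]\le2^{-t}\ \text{ for }t\ge6\,\mathbb EZ,\qquad\Pr[Z\le\mathbb EZ/2]\le e^{-\mathbb EZ/8}. \tag{5}$$
The next lemma is the indistinguishability argument of [15].

**Lemma 5.** *Let $pn\ge2r\ge4b$. Let $(f,g)$ be an instance depending on $R_1,\dots,R_k$, and let $(f_0,g_0)$ be a fixed instance. Suppose that at each fixed $\mathbf x$ the two instances agree with probability at least $1-k2^{-b}$. Then there is a choice of the hidden sets, all of size at least $r$, such that with probability at least $4/5$ the algorithm run on $(f,g)$ outputs a vector at which the instances agree.*

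*Proof.* Fix the random bits and run the algorithm on $(f_0,g_0)$. With probability at least $1-(Q+1)k2^{-b}\ge0.9$, the instances agree at all its queries and at its output. In that case the run on $(f,g)$ is identical. By (5), all hidden sets have size at least $r$ with probability at least $1-ke^{-b/2}\ge0.9$. Averaging over the hidden sets proves the claim. □

### 7.1 k-Submodular Numerators

**Theorem 4.** *Let $k\ge2$ and $\kappa\in[0,1]$, and let $\sigma\ge2$ be an integer with $12b\sigma^{k+1}\le n$. There is an instance, with $g$ monotone separately submodular and $f$ monotone $k$-submodular of curvature at most $\kappa$, on which the algorithm has approximation ratio at least $\alpha_\kappa(\sigma)/k$ with probability at least $4/5$. For either cost in (4) with unit prices, the same holds with the ratio $\sigma^{\beta(k-1)}/k$.*

*Proof.* Let $r=\sigma b$, $M=\sigma^kb$, and $p=2r/n$. Then $kp\le1$ and $pM\le b/6$. Define
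$$h(\mathbf x)=\sum_i\big(v_i+\min\{u_i,b\}\big),\qquad H(\mathbf x)=h(\mathbf x)+b^{1-k}\Big(\prod_iu_i-\prod_i\min\{u_i,b\}\Big),$$
$$f(\mathbf x)=(1-\kappa)|\mathbf x|+\kappa\min\{M,h(\mathbf x)\},\qquad g(\mathbf x)=\min\{M,H(\mathbf x)\}.$$

*The instance is valid.* The function $h$ is monotone and $k$-submodular, and so is $f$. Single elements have $f$-value $1$ and all gains are at least $1-\kappa$, so the curvature is at most $\kappa$. As a function of $X_i$, and up to an additive constant, $H$ equals
$$v_i+\Big(1-b^{1-k}\prod_{j\ne i}\min\{u_j,b\}\Big)\min\{u_i,b\}+\Big(b^{1-k}\prod_{j\ne i}u_j\Big)u_i .$$
All coefficients are non-negative. Thus $H$ is monotone and separately submodular, and so is its truncation $g$.

*The hidden sets are hard to detect.* Let $g_0(\mathbf x)=\min\{M,|\mathbf x|\}$ and $f_0(\mathbf x)=(1-\kappa)|\mathbf x|+\kappa g_0(\mathbf x)$. Given $\mathbf x$, fix $\mathbf x'\preceq\mathbf x$ with $|\mathbf x'|=\min\{M,|\mathbf x|\}$. The number $\sum_i|X_i'\cap R_i|$ is binomial with mean at most $b/6$. By (5), it is at most $b$ with probability at least $1-2^{-b}$.

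In that case $H(\mathbf x')=h(\mathbf x')=|\mathbf x'|$. Either $\mathbf x=\mathbf x'$, or $H(\mathbf x)\ge h(\mathbf x)\ge M$. In both cases $(f,g)$ and $(f_0,g_0)$ agree at $\mathbf x$, so Lemma 5 applies.

*The gap.* Since $f_0\ge g_0$, the output has ratio at least $1$ with probability at least $4/5$. Let $X_i^*\subseteq R_i$ have size $r$ for each $i$. Then $h(\mathbf x^*)=kb$ and $H(\mathbf x^*)=kb+M-b\ge M$. Therefore
$$\frac{f(\mathbf x^*)}{g(\mathbf x^*)}\le\frac{(1-\kappa)k\sigma b+\kappa kb}{\sigma^kb}=\frac{k}{\alpha_\kappa(\sigma)}.$$

For the concave costs, keep $g$ and use $C$ as the numerator of both instances. We have $C(\mathbf x)/g_0(\mathbf x)\ge|\mathbf x|^\beta/\min\{M,|\mathbf x|\}\ge M^{\beta-1}$ for all $\mathbf x\ne\mathbf 0$, whereas $C(\mathbf x^*)/g(\mathbf x^*)\le kr^\beta/M$. The quotient is $(M/r)^\beta/k=\sigma^{\beta(k-1)}/k$. □

For polynomial $Q$ and large $n$, we can take $\sigma=\Omega((n/\log n)^{1/(k+1)})$. Since $\alpha_\kappa(\sigma)\ge(\sigma/\rho)^k\alpha_\kappa(\rho)$ for $\sigma\le\rho$, Theorem 2 and Corollary 1 are optimal up to a factor $O((\log n)^{k/(k+1)})$.

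### 7.2 Separately Submodular Numerators

We now construct a numerator that looks like $\prod_i|X_i|$, up to a constant factor, but grows only linearly on the hidden sets. The construction needs a smoothed minimum. For $n\ge3$, let
$$\theta=1-\frac1{\ln n}\qquad\text{and}\qquad\tau=\frac1{32k\ln n}.$$
For real $u,v\ge0$, write $a=u+v$ and define
$$m_t(u,v)=\min\{a,(1+t)(v+b)\},\qquad m(u,v)=\frac1\tau\int_\tau^{2\tau}m_t(u,v)\,dt .$$
Then $m_0\le m\le\min\{a,(1+2\tau)m_0\}$. Moreover, $m=a$ whenever $u\le b+\tau v$.

**Lemma 6.** *Let $0\le s\le(1-\theta)/8$ and $F=a^\theta+s\,m^\theta$. For any set $R$, the function $Y\mapsto F(|Y\cap R|,|Y\setminus R|)$ is monotone and submodular.*

*Proof.* The functions $a$ and $m$ are concave and non-decreasing, and hence so is $F$. This gives monotonicity, and diminishing returns between two elements on the same side of $R$. For elements on opposite sides, it suffices to show that $\partial_uF$ is non-increasing in $v$ for each $u>0$.

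Let $q=(u-b)/(v+b)$, so that $a=(1+q)(v+b)$. The derivative $\partial_um$ is the fraction of $t\in[\tau,2\tau]$ with $t>q$. It is continuous and piecewise smooth in $v$, and
$$\partial_uF=\theta a^{\theta-1}+s\theta\,m^{\theta-1}\,\partial_um .$$
The factor $m^{\theta-1}$ is non-increasing in $v$. Outside the band $\tau<q<2\tau$, the factor $\partial_um$ is constant, equal to $0$ or $1$, so $\partial_uF$ is non-increasing there.

Inside the band, $\partial_um=2-q/\tau$ and $m\ge v+b\ge a/2$. Hence
$$\partial_v\partial_um=\frac{q}{\tau(v+b)}\le\frac4a\qquad\text{and}\qquad m^{\theta-1}\le2a^{\theta-1}.$$
It follows that $\partial_v\partial_uF\le\theta a^{\theta-2}(\theta-1+8s)\le0$. □

**Theorem 5.** *Let $k\ge2$ be fixed, let $Q$ be polynomial in $n$, and let $g(\mathbf x)=\prod_i|X_i|$. For all sufficiently large $n$, there is a monotone separately submodular $f$ on which the algorithm has approximation ratio $\Omega((n/\log^2n)^{k-1})$ with probability at least $4/5$.*

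*Proof.* Let $p=\tau/12$ and $r=\lfloor pn/2\rfloor=\Theta(n/\log n)$. For large $n$, we have $r\ge2b$. Define
$$A_i=|X_i|^\theta,\qquad D_i=m_0(u_i,v_i)^\theta,\qquad E_i=m(u_i,v_i)^\theta ,$$
so that $D_i\le E_i\le A_i$ and $E_i\le(1+2\tau)D_i$. Let
$$f(\mathbf x)=\prod_iE_i+\sum_i(A_i-E_i)\prod_{j\ne i}D_j .$$

*The instance is valid.* Clearly $f\ge0$ and $f(\mathbf 0)=0$. By symmetry, it suffices to consider dimension $1$. Let $P_D=\prod_{j\ge2}D_j$ and $P_E=\prod_{j\ge2}E_j$. Then
$$f=P_DA_1+(P_E-P_D)E_1+D_1\sum_{i\ge2}(A_i-E_i)\prod_{j\ne1,i}D_j .$$
The coefficient of $D_1$ is non-negative. Also, $D_1=(v_1+\min\{u_1,b\})^\theta$ is monotone submodular in $X_1$.

Next, $P_E-P_D=sP_D$ for some $s$ that does not depend on $X_1$ and satisfies
$$0\le s\le(1+2\tau)^{k-1}-1\le4k\tau=(1-\theta)/8.$$
The first two terms thus equal $P_D(A_1+sE_1)$, which is monotone submodular by Lemma 6.

*The hidden sets are hard to detect.* Let $f_0(\mathbf x)=\prod_i|X_i|^\theta$ and $g_0=g$. For fixed $\mathbf x$, the variable $u_i$ is binomial with mean $\tau|X_i|/12$. By (5), it exceeds $\max\{b,\tau|X_i|/2\}$ with probability at most $2^{-b}$. Otherwise $u_i\le b+\tau v_i$, and so $E_i=A_i$. If this holds for all $i$, then $f(\mathbf x)=f_0(\mathbf x)$. Hence Lemma 5 applies.

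*The gap.* Whenever $g(\mathbf x)>0$, we have $f_0(\mathbf x)/g(\mathbf x)\ge n^{k(\theta-1)}=e^{-k}$. So the output has ratio at least $e^{-k}$ with probability at least $4/5$.

Let $X_i^*\subseteq R_i$ have size $r$ for each $i$. Then $A_i\le r$, $D_i\le b$, and $E_i\le2b$. Therefore
$$\frac{f(\mathbf x^*)}{g(\mathbf x^*)}\le\frac{(2b)^k+krb^{k-1}}{r^k}\le(2^k+k)\Big(\frac br\Big)^{k-1}.$$
Since $r/b=\Omega(n/\log^2n)$, the theorem follows. □

The denominator in Theorem 5 is a product of modular functions. Theorem 3(b) is therefore optimal up to logarithmic factors.

## 8 Conclusion

We studied ratio minimization when diminishing returns hold within each of $k$ types but not necessarily across types. For fixed $k\ge2$ and polynomially many value queries, complementarity in the benefit leads to the approximation exponent $(k-1)/(k+1)$ for $k$-modular costs and $k/(k+1)$ for $k$-submodular costs. Curvature interpolates between the two. Allowing complementarity in the cost as well raises the exponent to at least $k-1$, which is the exact value for product denominators.

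**Extensions.** The main question left open is the exponent when both functions are arbitrary monotone separately submodular functions. We have shown only that it lies in $[k-1,\,k-\frac12]$. It would also be useful to close the logarithmic gaps. Finally, our algorithms take $n^{O(k)}$ time and we have not evaluated them experimentally, so practical variants of $k$-ProbeGreedy remain to be developed.

## References

1. Bai, W., Iyer, R., Wei, K., Bilmes, J.: Algorithms for optimizing the ratio of submodular functions. In: ICML, pp. 2751–2759 (2016)
2. Chan, H., Loukides, G., Su, Z.: Algorithms for optimizing the ratio of monotone $k$-submodular functions. In: ECML PKDD, pp. 3–19 (2020)
3. Chen, W., Li, F., Lin, T., Rubinstein, A.: Combining traditional marketing and viral marketing with amphibious influence maximization. In: EC (2015). arXiv:1507.03328
4. Chen, W., Teng, S.-H., Zhang, H.: Capturing complementarity in set functions by going beyond submodularity/subadditivity. In: ITCS (2019). arXiv:1805.04436
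5. Feige, U.: On maximizing welfare when utility functions are subadditive. SIAM J. Comput. **39**(1), 122–142 (2009)
6. Feldman, M., Izsak, R.: Constrained monotone function maximization and the supermodular degree. In: APPROX (2014)
7. Goemans, M.X., Harvey, N.J.A., Iwata, S., Mirrokni, V.: Approximating submodular functions everywhere. In: SODA, pp. 535–544 (2009)
8. Iwata, S., Fleischer, L., Fujishige, S.: A combinatorial strongly polynomial algorithm for minimizing submodular functions. J. ACM **48**(4), 761–777 (2001)
9. Iyer, R., Jegelka, S., Bilmes, J.: Curvature and optimal algorithms for learning and minimizing submodular functions. In: NIPS, pp. 2742–2750 (2013)
10. Mitzenmacher, M., Upfal, E.: Probability and Computing. Cambridge University Press (2005)
11. Mualem, L., Elenberg, E.R., Feldman, M., Karbasi, A.: Submodular minimax optimization: Finding effective sets. arXiv:2305.16903 (2023)
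12. Qian, C., Shi, J.C., Yu, Y., Tang, K., Zhou, Z.H.: Optimizing ratio of monotone set functions. In: IJCAI, pp. 2606–2612 (2017)
13. Santiago, R., Shepherd, F.B.: Multivariate submodular optimization. In: ICML (2019). arXiv:1612.05222
14. Sviridenko, M.: A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett. **32**(1), 41–43 (2004)
15. Svitkina, Z., Fleischer, L.: Submodular approximation: Sampling-based algorithms and lower bounds. SIAM J. Comput. **40**(6), 1715–1737 (2011)
16. Vondrák, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. **42**(1), 265–304 (2013)
17. Ward, J., Živný, S.: Maximizing $k$-submodular functions and beyond. ACM Trans. Algorithms **12**(4), 47:1–47:26 (2016)
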